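# The Price of a Sharp Approximation Ratio in Private $k$-Means with Clusters That Are Sparse on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan et al. (2017) privately recover the center of a sparse cluster in $\mathbb R^d$ with approximation ratio $1+\eta$ and additive error proportional to $\eta^{-2}\log d$. Their argument only needs the cluster to be sparse on average. We determine the best possible dependence on $\eta$ under that hypothesis, for pure $\epsilon$-differential privacy with $\epsilon\le1$ and data in the unit ball.

For one cluster, no multiplicative error is needed. For two or more, it is. Let $2\le k\le d/2$ and $0\le\eta\le 1$, and suppose the points of each optimal cluster have at most $s$ nonzero entries on average, for a constant $s\ge3$. Up to a factor $O(\log^3d)$, the optimal additive error for $k$-means is
$$\frac k\epsilon\,\min\{\eta^{-1/3},\sqrt d\}.$$
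If the $p$-th moment of the number of nonzeros is bounded, the exponent $1/3$ becomes $1/(2p+1)$. The lower bound holds regardless of running time. The matching algorithm is not efficient.

## 1. Introduction

Private $k$-means needs additive error polynomial in the dimension $d$ on general data. Balcan et al. (2017) showed that sparsity reduces this dependence to a logarithm. Their key step, Theorem 11, replaces the mean of a cluster of $s$-sparse points by about $s/\eta$ of its coordinates. This costs a factor $1/(1-\eta)$ and an additive term $\tilde O(s^2/(\eta^2\epsilon))$.

Sparsity enters their proof only through the total number of nonzero entries in the cluster. The hypothesis actually used is therefore that each cluster is sparse *on average*. This is also the natural hypothesis for documents or purchase histories, where most records are short and a few are very long. We ask whether the trade-off between $\eta$ and the additive error is necessary under it.

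Call a multiset $P$ **$(s,p)$-sparse** if $\frac1{|P|}\sum_{x\in P}\|x\|_0^p\le s^p$. The case $p=1$ is sparsity on average. A dataset has **$(s,p)$-sparse clusters** if it has an optimal $k$-means partition whose parts are all $(s,p)$-sparse.

Let $\beta^*(\eta)$ be the infimum of the numbers $\beta$ with the following property. For every $n$, some $\epsilon$-differentially private algorithm returns $k$ centers of loss at most $(1+\eta)\mathsf{OPT}+\beta$, with probability at least $2/3$, on every $n$-point dataset in the unit ball that has $(s,p)$-sparse clusters.

**Theorem 1.** *Let $p\ge1$, $3\le s\le d$, $2\le k\le d/2$, $0<\epsilon\le1$ and $0\le\eta\le1$. Put*
$$H=\min\{\eta^{-1/(2p+1)},\sqrt d\},$$
*with $H=\sqrt d$ when $\eta=0$. Then*
$$\Omega\Big(\frac{k(s+H)}{\epsilon}\Big)\le\beta^*(\eta)\le O\Big(\frac{ksH\log^3d}{\epsilon}\Big).$$

For $p=1$ and constant $s$, our results say the following.

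- **Multiplicative error is necessary for an additive error logarithmic in $d$.** Already for $k=2$, ratio exactly $1$ forces additive error $\Omega(\sqrt d/\epsilon)$. Every fixed ratio above $1$ allows $O(\log^3d/\epsilon)$.
- **The exponent is $1/3$.** The dependence $\eta^{-2}$ can be lowered to $\eta^{-1/3}$ and no further.
- **The obstacle first appears with two clusters.** For $k=1$, ratio $1$ and additive error $O(s\log^2d/\epsilon)$ are achievable in polynomial time (Theorem 6). The lower bound therefore cannot come from placing hard instances of mean estimation side by side.

## 2. Related Work

**Private Clustering:** After the polylogarithmic ratio of Balcan et al. (2017), Kaplan & Stemmer (2018) obtained a constant ratio, and Ghazi et al. (2020) came arbitrarily close to any non-private ratio. Nguyen et al. (2021) made the additive error nearly linear in $k$. On general data, the optimal error at constant ratio is $\tilde\Theta(kd/\epsilon)$ under pure privacy when $d=\Omega(\log k)$. See Andersson et al. (2027) for a recent account.

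**Lower Bounds:** Packing arguments (Hardt & Talwar, 2010; Gupta et al., 2010; Nguyen et al., 2021) give additive lower bounds that hold for every ratio. Peter et al. (2024) proved a bound $\tilde\Omega(k\sqrt{d/\alpha})$ at ratio $\alpha$ under approximate privacy. None of these bounds distinguishes ratio $1$ from ratio $2$.

Our proof also ends with a packing argument. The new part is the instance, in which a few dense points break a tie among exponentially many clusterings of the sparse points. Coordinate vectors served by flat centers also appear in the non-private coreset lower bounds of Cohen-Addad et al. (2022).

**Sparse Data:** When *every* point is $s$-sparse, the mean estimator of Ghazi et al. (2024) solves the case $k=1$ with ratio $1$ and error $O(s\log d/\epsilon)$. Theorem 6 is a simple extension of their result to average sparsity.

For $k\ge2$, the exponential mechanism (McSherry & Talwar, 2007) can be run over the $O(s/\eta)$-sparse centers of Balcan et al. (2017), which gives error $\tilde O(ks/(\eta\epsilon))$. Earlier techniques thus place the exponent of $1/\eta$ somewhere in $[0,1]$. Our upper bound combines their estimate on the tail of a cluster mean with a new surrogate loss. We minimize the surrogate by chaining, a technique used for private query release by Błasiok et al. (2019).

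## 3. Preliminaries

A dataset $X$ consists of $n$ points in the unit ball $\mathbb B^d$, with $d\ge2$. For a ball of radius $\Lambda$, multiply all additive errors by $\Lambda^2$. The loss of a list $Z$ of $k$ centers is $\mathcal L(Z)=\sum_{x\in X}\min_{z\in Z}\|x-z\|^2$, and $\mathsf{OPT}$ is its minimum. For a multiset $P$ with mean $\mu$, write $\mathrm{cost}(P)=\sum_{x\in P}\|x-\mu\|^2$. Throughout, $0<\epsilon\le1$ and all hidden constants are absolute.

An algorithm is $\epsilon$-differentially private if replacing one point changes the probability of any event by a factor of at most $e^\epsilon$. We use these standard facts (Dwork & Roth, 2014).

- Replacing $q$ points changes probabilities by a factor of at most $e^{\epsilon q}$.
- Privacy parameters add under adaptive composition.
- Adding independent Laplace noise of scale $\Delta/\epsilon$ to the entries of a vector of $\ell_1$-sensitivity $\Delta$ is $\epsilon$-differentially private.
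- Suppose each of $R$ options has a score of sensitivity $\Delta$. Sampling an option with probability proportional to $\exp(-\epsilon\cdot\mathrm{score}/2\Delta)$ is $\epsilon$-differentially private. The expected score exceeds the minimum by at most $(2\Delta/\epsilon)\ln R$.

## 4. Why Two Clusters Are Harder Than One

We first describe the hard example informally. Place $W$ points at each vertex $\pm e_1,\dots,\pm e_m$ of a cross-polytope. Every partition that separates all antipodal pairs is an optimal $2$-means partition. The optimal centers are therefore the pairs $\pm v$ with $v\in\{\pm1/m\}^m$.

Now add $q$ copies of a dense unit vector $u\in\{\pm1/\sqrt m\}^m$, where $q$ is a small multiple of $m/\epsilon$. If $W\ge2q$, these points are too few to earn their own center. They join a cluster of about $mW$ points, which remains sparse on average.

With a single center, the dense points could be ignored at a cost of about $q^2/(mW)=O(1/\epsilon)$. With two centers, they break the tie. The pair $\pm u/\sqrt m$ beats an unrelated pair by about $q/\sqrt m\approx\sqrt m/\epsilon$, and a private algorithm cannot learn $u$ from $q$ points.

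For $W=2q$ we have $\mathsf{OPT}\approx m^2/\epsilon$. The slack $\eta\,\mathsf{OPT}$ fails to cover the deficit until $m\approx\eta^{-2/3}$, where the deficit is $\eta^{-1/3}/\epsilon$.

## 5. Proofs of the Lower Bounds

### 5.1. A Single Cross-Polytope

Fix positive integers $m,q,W$ with $W\ge2q$, and a vector $u\in\{\pm1/\sqrt m\}^m$. Let $G(u)\subset\mathbb R^m$ consist of $W$ copies of each vertex $\pm e_l$ and $q$ copies of $u$. It has $N=2mW+q$ points, all of norm $1$. The loss on $G(u)$ of a nonempty list $V$ of centers is $N-\Gamma(V)$, where
$$\Gamma(V)=\sum_{x\in G(u)}\max_{v\in V}\big(2\langle x,v\rangle-\|v\|^2\big).$$
Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ collects the terms of the vertices and $\Gamma_1$ those of the copies of $u$. Each term is at most $1$, so $\Gamma_1\le q$.

Let $\Gamma^*$ be the maximum of $\Gamma$ over pairs of centers. By symmetry it does not depend on $u$. For the pair $\pm u/\sqrt m$, the term of each vertex is $1/m$, and the term of $u$ is $2/\sqrt m-1/m$. Hence
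$$\Gamma^*\ge2W+q/\sqrt m.\tag{1}$$

**Lemma 1.** *Assign each of the $2m$ vertices to a nearest center in $V$.*

*(a) We have $\Gamma_0(V)\le|V|\,W$. If $|V|=1$, then $\Gamma_0(V)\le0$.*

*(b) If $|V|=2$ and $\Gamma_0(V)\ge3W/2$, then each center receives at least $m/2$ vertices and has norm at most $3/\sqrt m$.*

*Proof.* Let $A_v$ be the set of vertices assigned to $v$, and let $S_v$ be their sum. Antipodal vertices cancel, so $\|S_v\|^2\le|A_v|$. If $A_v\neq\varnothing$, the contribution of $v$ to $\Gamma_0$ is
$$W\big(2\langle S_v,v\rangle-|A_v|\,\|v\|^2\big)\le W\frac{\|S_v\|^2}{|A_v|}\le W.\tag{2}$$
A single center has $S_v=0$. This proves (a).

In case (b), each center contributes at least $W/2$. The two sums $S_v$ are opposite, so they have the same squared norm $t$. One of the two sets has at least $m$ elements, and (2) for that set gives $t\ge m/2$. Hence $|A_v|\ge t\ge m/2$ for both centers. The left side of (2) is positive, so
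$$\|v\|\le\frac{2\|S_v\|}{|A_v|}\le\frac2{\sqrt{|A_v|}}\le\frac3{\sqrt m}.\qquad\square$$

Say that $V$ is **aligned** with $u$ if $|V|=2$ and some $v\in V$ satisfies
$$\|v\|\le\frac3{\sqrt m}\qquad\text{and}\qquad\langle u,v\rangle>\frac1{4\sqrt m}.$$
Set $\Gamma(\varnothing)=-3N$. The next lemma charges a price of $3W/2$ per center. It will show that moving centers between copies of the construction does not help.

**Lemma 2.** *Every list $V$ satisfies*
$$\Gamma(V)-\frac{3W}2(|V|-2)\le\Gamma^*-\frac q{2\sqrt m}\,\mathbf 1[V\text{ is not aligned with }u].$$

*Proof.* For aligned $V$ this is the definition of $\Gamma^*$. Otherwise, by (1), it suffices to bound the left side by $2W+q/(2\sqrt m)$.

If $V$ is empty, the left side is negative. If $|V|=1$ or $|V|\ge3$, Lemma 1(a) bounds it by $3W/2+q\le2W$. The same bound holds if $|V|=2$ and $\Gamma_0(V)<3W/2$.

In the remaining case, both centers have norm at most $3/\sqrt m$ by Lemma 1(b). Since $V$ is not aligned, both satisfy $\langle u,v\rangle\le1/(4\sqrt m)$. Thus $\Gamma_1(V)\le q/(2\sqrt m)$, while $\Gamma_0(V)\le2W$. $\square$

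### 5.2. The Trade-off for $k$ Centers

**Theorem 2.** *Let $p,k,\eta,H$ be as in Theorem 1, and suppose $H\ge250$. There is an $n\le kH^{2p+2}/\epsilon$ for which the following holds. For every $\epsilon$-differentially private algorithm, there is an $n$-point dataset with $(3,p)$-sparse clusters on which, with probability at least $4/5$,*
$$\mathcal L(Z)\ge(1+\eta)\mathsf{OPT}+\Omega(kH/\epsilon).$$

*Proof.* Set
$$m=\lfloor H^2/25\rfloor,\qquad q=\Big\lfloor\frac m{600\epsilon}\Big\rfloor,\qquad W=\lceil2qm^{p-1}\rceil,\qquad g=\lfloor k/2\rfloor.$$
Then $2500\le m\le d/25$, $q\ge m/(1200\epsilon)$ and $N\le7qm^p$.

*The dataset.* Identify $\mathbb R^m$ with the span of the first $m$ coordinates. Choose $\lceil k/2\rceil$ distinct coordinate vectors $f_i$ outside it, and call the points $a_i=5f_i$ anchors. For $i=1,\dots,g$, include the translate $a_i+G(u_i)$, where $u_i\in\{\pm1/\sqrt m\}^m$. If $k$ is odd, also include $N$ copies of the remaining anchor $a_0$.

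There are at most $kN\le kH^{2p+2}/\epsilon$ points, each of norm at most $\sqrt{26}$. Rescaling to the unit ball divides all losses by $26$, so we work with the unscaled points.

*The loss of arbitrary centers.* Attach each center of $Z$ to a nearest anchor, breaking ties by a fixed rule. A center not attached to $a_i$ is at distance at least $5/\sqrt2>3$ from $a_i$. It is therefore at distance more than $2$ from $a_i+\mathbb B^m$.

For $i\ge1$, project the centers attached to $a_i$ onto the convex set $a_i+\mathbb B^m$, and write the resulting list as $a_i+V_i$. Projection does not increase distances to points of that set, and afterwards these distances are at most $2$. So the loss of $Z$ on $a_i+G(u_i)$ is at least $N-\Gamma(V_i)$. This also holds for empty $V_i$, since the loss is then at least $4N$.

If $k$ is odd and $j_0$ centers are attached to $a_0$, the loss on the copies of $a_0$ is at least $-\frac{3W}2(j_0-1)$. Indeed, it is at least $9N$ when $j_0=0$, and it is always nonnegative.

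Add these bounds and apply Lemma 2. The price terms cancel because there are $k$ centers in total. We obtain
$$\mathcal L(Z)\ge g(N-\Gamma^*)+\frac q{2\sqrt m}\,\big|\{i\in[g]:V_i\text{ is not aligned with }u_i\}\big|.\tag{3}$$

*The optimal clusters are sparse.* Use a pair attaining $\Gamma^*$ in each translate, together with $a_0$ if $k$ is odd. By (3) this solution is optimal, and $\mathsf{OPT}=g(N-\Gamma^*)\le7gqm^p$.

Each such pair has $\Gamma_0\ge\Gamma^*-q\ge3W/2$. By Lemma 1(b), each of its two clusters contains at least $mW/2$ points. The copies of $a_i+u_i$ thus form at most a fraction $2q/(mW)\le m^{-p}$ of their cluster. They have $m+1$ nonzero entries, and all other points have at most $2$. By Minkowski's inequality, every cluster $P$ satisfies
$$\Big(\frac1{|P|}\sum_{x\in P}\|x\|_0^p\Big)^{1/p}\le2+\frac{m-1}m<3.$$

*Alignment is unlikely.* Draw $u_1,\dots,u_g$ independently and uniformly. For a fixed $v$ with $\|v\|\le3/\sqrt m$, Hoeffding's inequality gives
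$$\Pr\Big(\langle u_i,v\rangle>\frac1{4\sqrt m}\Big)\le e^{-m/288}.$$
Fix $i$, and form $X'$ by replacing $u_i$ with the all-positive vector. The output on $X'$ is independent of $u_i$, so its list $V_i$ is aligned with $u_i$ with probability at most $2e^{-m/288}$.

The datasets $X$ and $X'$ differ in at most $q$ points. Apply group privacy for each value of $(u_1,\dots,u_g)$ and then average. For the output on $X$ this gives
$$\Pr(V_i\text{ is aligned with }u_i)\le2e^{\epsilon q-m/288}\le2e^{-m/600}\le\frac1{10}.$$
By Markov's inequality, at least $g/2$ lists are not aligned, with probability at least $4/5$. The same then holds for some fixed choice of $u_1,\dots,u_g$.

On this event, (3) gives $\mathcal L(Z)\ge\mathsf{OPT}+gq/(4\sqrt m)$. Moreover $\eta m^{p+1/2}\le\eta(H/5)^{2p+1}\le1/125$, so
$$\eta\,\mathsf{OPT}\le\frac{7gq}{125\sqrt m}\le\frac{gq}{8\sqrt m}.$$
The remaining excess is at least $gq/(8\sqrt m)=\Omega(kH/\epsilon)$. $\square$

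For fixed $p$, these datasets have size polynomial in $k$, $H$ and $1/\epsilon$. Allowing the additive error to grow polylogarithmically in $n$ therefore does not change the exponent. The optimal clusters are also balanced, with sizes within a factor $5$ of each other.

### 5.3. The Term That Does Not Depend on the Ratio

The next statement is the standard packing bound (compare Nguyen et al., 2021). We include a proof to keep track of sparsity.

**Theorem 3.** *Let $2\le k\le d/2$, let $1\le t\le d/2$ be an integer, and let $q=\lceil t/\epsilon\rceil$ and $n\ge(k-1)q$. Every $\epsilon$-differentially private algorithm has loss $\Omega(kt/\epsilon)$, with probability at least $2/3$, on some $n$-point dataset with $\mathsf{OPT}=0$. In this dataset, $(k-1)q$ points have at most $t+1$ nonzero entries and the rest are zero.*

*Proof.* Take $g=k-1$ anchors $a_i=5f_i$ outside $\mathbb R^t$. Place $q$ copies of $a_i+u_i$, with the $u_i$ independent and uniform in $\mathbb B^t$, and pad with zeros. Attach centers to anchors as before.

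Let $E_i$ be the event that at most two centers are attached to $a_i$ and one of them is within $1/300$ of $a_i+u_i$. Compare with the dataset in which $u_i$ is replaced by $0$. Group privacy and a volume bound give
$$\Pr(E_i)\le2e^{\epsilon q}300^{-t}\le2(e^2/300)^t<1/20.$$
With probability at least $7/10$, at most $g/6$ of these events occur. At most $k/3\le2g/3$ anchors have three or more centers attached. Hence at least $g/6$ of the points $a_i+u_i$ have no center within distance $1/300$. Fix the $u_i$ by averaging, and rescale. $\square$

Theorem 3 also explains why the average must be taken within each cluster. With $t=\lfloor d/2\rfloor$ and $n=(k-1)q(t+1)$, the whole dataset has at most one nonzero entry per point on average. The additive error is nevertheless $\Omega(kd/\epsilon)$ at every ratio.

## 6. Proofs of the Upper Bounds

### 6.1. A Surrogate Loss

In Sections 6.1 and 6.2, let $k\ge1$, $p\ge1$, $1\le s\le d$ and $0\le\eta\le1$. Set
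$$h=\min\{2\eta^{-1/(2p+1)},\sqrt{d/s}\}\ge1,\qquad\sigma=sh^2\le d,\qquad K=2sh.$$
A point is *short* if it has at most $\sigma$ nonzero entries, and *long* otherwise. In Section 4, the long points were sensitive to the many small coordinates of a center. We hide these coordinates from long points and charge a penalty instead.

Let $\mathcal C=\{c\in\mathbb B^d:\|c\|_1\le\sqrt s\}$. For $c\in\mathcal C$, let $c^{[i]}$ keep the $i$ entries of largest magnitude, with ties broken by index. Let $\nu(c)$ be the least $i\in[d]$ such that
$$i\,\|c-c^{[i]}\|>K,$$
and let $\nu(c)=d$ if there is none. Put $\hat c=c^{[\nu(c)]}$ and $r(c)=\|c-\hat c\|$, and define
$$\varphi_c(x)=\begin{cases}\|x-c\|^2&\text{if $x$ is short,}\\ \|x-\hat c\|^2+4r(c)&\text{if $x$ is long.}\end{cases}$$
On $\mathbb B^d$ we have $0\le\varphi_c\le8$. Since $\big|\|x-c\|^2-\|x-\hat c\|^2\big|\le4r(c)$, we also have
$$\|x-c\|^2\le\varphi_c(x)\le\|x-c\|^2+8r(c)\,\mathbf 1[x\text{ is long}].\tag{4}$$

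**Lemma 3.** *If $P\subset\mathbb B^d$ is $(s,p)$-sparse with mean $\mu$, then $\mu\in\mathcal C$ and $\sum_{x\in P}\varphi_\mu(x)\le(1+\eta)\,\mathrm{cost}(P)$.*

*Proof.* By Jensen's inequality, the average of $\|x\|_0$ over $P$ is at most $s$. Since $\|x\|_1\le\sqrt{\|x\|_0}$, it follows that $\mu\in\mathcal C$.

We next recall the tail estimate from the proof of Theorem 11 of Balcan et al. (2017). Let $\pi_l$ be the fraction of points that are nonzero in coordinate $l$, and let $v_l$ be the variance of that coordinate. Cauchy–Schwarz gives $\mu_l^2\le\pi_l(\mu_l^2+v_l)$.

Let $2s\le i\le d$. Since $\sum_l\pi_l\le s$, every coordinate outside the $i$ most frequent ones has $\pi_l\le s/i\le1/2$, and hence $\mu_l^2\le2sv_l/i$. Because $\mu^{[i]}$ is a best $i$-sparse approximation of $\mu$,
$$\|\mu-\mu^{[i]}\|^2\le\frac{2s}i\cdot\frac{\mathrm{cost}(P)}{|P|}.\tag{5}$$

Write $r=r(\mu)$ and $\nu=\nu(\mu)$. If $r=0$ or $\sigma=d$, the lemma follows from (4). Otherwise $h^{2p+1}\ge8/\eta$ and $\nu r>K$. As $r\le1$, we have $\nu>2s$. Using (5) and $1/\nu<r/K$,
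$$r^2\le\frac{2sr}K\cdot\frac{\mathrm{cost}(P)}{|P|},\qquad\text{so}\qquad r\le\frac{\mathrm{cost}(P)}{h|P|}.$$
By Markov's inequality, $P$ has at most $|P|(s/\sigma)^p=|P|h^{-2p}$ long points. By (4), the total overcharge is at most $8h^{-2p-1}\mathrm{cost}(P)\le\eta\,\mathrm{cost}(P)$. $\square$

The next lemma shows that the entropy of the surrogate at accuracy $\tau$ grows only like $1/\tau$, up to a logarithm.

**Lemma 4.** *For $0<\tau\le1/2$, the set $\mathcal C$ can be partitioned into*
$$\exp\big(O(\min\{d,sh/\tau\}\log(d/\tau))\big)$$
*classes such that $|\varphi_c(x)-\varphi_{c'}(x)|\le9\tau$ for all $x\in\mathbb B^d$ whenever $c$ and $c'$ share a class.*

*Proof.* Classify $c$ by the following data.

1. The vector $c$, with entries rounded toward zero to multiples of $\tau/\sqrt\sigma$.
2. The vector $c^{[i]}$ for $i=\min\{\nu(c),\lceil K/\tau\rceil\}$, with entries rounded toward zero to multiples of $\tau/\sqrt d$.
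3. The numbers $\|c\|^2$ and $\|\hat c\|^2+4r(c)$, rounded down to multiples of $\tau$.

The first vector has at most $\|c\|_1\sqrt\sigma/\tau\le sh/\tau$ nonzero entries, and the second has at most $3sh/\tau$. Each entry, and each of the two numbers, takes $O(\sqrt d/\tau)$ values. This gives the bound on the number of classes.

Let $c$ and $c'$ share a class. A short point has $\|x\|_1\le\sqrt\sigma$, so item 1 gives $|\langle x,c-c'\rangle|\le2\tau$. Expanding the squares and using item 3 gives $|\varphi_c(x)-\varphi_{c'}(x)|\le5\tau$.

For long points, we claim that $\|\hat c-c^{[i]}\|\le\tau$. This is trivial if $i=\nu(c)$. Otherwise $i=\lceil K/\tau\rceil<\nu(c)$, and the minimality of $\nu(c)$ gives
$$\|\hat c-c^{[i]}\|\le\|c-c^{[i]}\|\le K/i\le\tau.$$
The vector in item 2 is thus within $2\tau$ of $\hat c$, and so $\|\hat c-\hat c'\|\le4\tau$. Expanding the squares and using item 3 gives $|\varphi_c(x)-\varphi_{c'}(x)|\le9\tau$. $\square$

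### 6.2. Private Minimization of the Surrogate

For $Z\in\mathcal C^k$, let $\Phi_Z(x)=\min_{z\in Z}\varphi_z(x)$ and $\Phi(Z)=\sum_{x\in X}\Phi_Z(x)$. For $j\ge1$, let $\Pi_j$ be the partition of $\mathcal C^k$ obtained by applying Lemma 4 with $\tau=2^{-j}$ to each center. For a suitable absolute constant $C_0$,
$$\ln|\Pi_j|\le b_j:=C_0\,k\min\{d,sh2^j\}(j+\log d).$$
Put $w_j=\sqrt{2^{-j}b_j}$, $w=\sum_{j\ge1}w_j$ and $\epsilon_j=\epsilon w_j/w$.

For $j\le\log_2d$ we have $w_j=O(\sqrt{ksh\log d})$. For larger $j$ we have $w_j=O(\sqrt{kjd2^{-j}})$, and these terms sum to $O(\sqrt{k\log d})$. Hence
$$w^2=O(ksh\log^3d).\tag{6}$$

> **Algorithm 1.** Start with $A_0=\mathcal C^k$ and $T=\lceil\log_2(9n)\rceil$.
>
> For $j=1,\dots,T$, split $A_{j-1}$ into its nonempty intersections with the classes of $\Pi_j$. Choose one such piece $A$ to be $A_j$, with probability proportional to
> $$\exp\Big(-\frac{2^j\epsilon_j}{72}\inf_{Z\in A}\Phi(Z)\Big).$$
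> Output an element of $A_T$, chosen by a fixed rule that ignores the data.

**Theorem 4.** *Algorithm 1 is $\epsilon$-differentially private on all datasets in $\mathbb B^d$.*

*Proof.* For every $j\ge0$, all $Z,Z'\in A_j$ and all $x\in\mathbb B^d$,
$$|\Phi_Z(x)-\Phi_{Z'}(x)|\le9\cdot2^{-j}.\tag{7}$$
For $j=0$ this follows from $0\le\varphi_c\le8$, and for $j\ge1$ from Lemma 4.

Condition on $A_{j-1}$ and fix some $Z_0\in A_{j-1}$. The distribution in round $j$ is unchanged if a piece $A$ is scored by $\inf_{Z\in A}(\Phi(Z)-\Phi(Z_0))$. By (7), replacing one point changes this score by at most $36\cdot2^{-j}$. Round $j$ is therefore the exponential mechanism with parameter $\epsilon_j$, and $\sum_j\epsilon_j\le\epsilon$. $\square$

**Theorem 5.** *Let $P_1,\dots,P_{k'}$, with $k'\le k$, be any partition of $X$ into $(s,p)$-sparse parts. With probability at least $2/3$, Algorithm 1 returns $Z$ with*
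$$\mathcal L(Z)\le(1+\eta)\sum_i\mathrm{cost}(P_i)+O\Big(\frac{ksh\log^3d}\epsilon\Big).$$

*Proof.* The pieces in round $j$ cover $A_{j-1}$, so the exponential mechanism gives
$$\mathbb E\Big[\inf_{A_j}\Phi-\inf_{A_{j-1}}\Phi\Big]\le\frac{72\cdot2^{-j}b_j}{\epsilon_j}=\frac{72\,w\,w_j}\epsilon.$$
By (7), the output satisfies $\Phi(Z)\le\inf_{A_T}\Phi+1$. The nonnegative variable $\Phi(Z)-\inf_{\mathcal C^k}\Phi$ therefore has expectation at most $72w^2/\epsilon+1$.

By (4), $\mathcal L(Z)\le\Phi(Z)$. By Lemma 3 applied to the means of the parts, $\inf_{\mathcal C^k}\Phi\le(1+\eta)\sum_i\mathrm{cost}(P_i)$. Markov's inequality and (6) complete the proof. $\square$

*Proof of Theorem 1.* The upper bound follows from Theorems 4 and 5, since $h\le2H$. Theorem 3 with $t=\lfloor s/2\rfloor$ gives $\beta^*(\eta)=\Omega(ks/\epsilon)$, because all of its points are $s$-sparse. This proves the lower bound when $H<250$. When $H\ge250$, Theorem 2 also gives $\beta^*(\eta)=\Omega(kH/\epsilon)$. $\square$

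The result can also be stated in terms of $n$. Let $p=1$, let $s\ge3$ be constant, and let $n\ge k/\epsilon$. Since $\mathsf{OPT}\le n$, the choice $\eta=(k/\epsilon n)^{3/4}$ gives loss at most
$$\mathsf{OPT}+O\big((k/\epsilon)^{3/4}n^{1/4}\log^3d\big)$$
on datasets with $(s,1)$-sparse clusters. The instances of Theorem 2 have $H\ge(\epsilon n/k)^{1/4}$, so they match this bound up to the logarithmic factor.

### 6.3. A Single Cluster

**Theorem 6.** *For $k=1$, there is a polynomial-time $\epsilon$-differentially private algorithm that has loss at most $\mathsf{OPT}+O(s\log^2d/\epsilon)$, with probability at least $2/3$, on every $(s,1)$-sparse dataset. It does not need to know $s$.*

*Proof.* Let $J=\lceil\log_2d\rceil+1$. For $0\le b<J$, let $X_b$ consist of the $n_b$ points with $2^{b-1}<\|x\|_0\le2^b$, and put $y_b=2^{-b/2}\sum_{x\in X_b}x$. Each point contributes a vector of $\ell_1$-norm at most $1$ to $(y_b)_b$. Adding Laplace noise of scale $2/\epsilon$ to all $dJ$ entries is therefore $\epsilon$-differentially private.

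Put $\theta=(2/\epsilon)\ln(3dJ)$ and apply soft thresholding (Donoho & Johnstone, 1994): move each noisy entry toward zero by $\theta$, stopping at zero. Call the results $\hat y_b$, and output $z=\frac1n\sum_b2^{b/2}\hat y_b$.

With probability at least $2/3$, all noise terms have magnitude at most $\theta$. Each entry $y$ is then recovered with error at most $\min\{|y|,2\theta\}$, so $\|\hat y_b-y_b\|^2\le2\theta\|y_b\|_1\le2\theta n_b$. Let $\mu$ be the mean of $X$. Since $\sum_b2^bn_b\le2ns$,
$$\mathcal L(z)-\mathsf{OPT}=n\|z-\mu\|^2\le\frac Jn\sum_b2^b\cdot2\theta n_b\le4J\theta s.\qquad\square$$

## 7. Conclusions

For clusters that are sparse on average, the trade-off in Balcan et al. (2017) is avoidable with one center and unavoidable with two, and its optimal exponent is $1/3$. Three limitations remain.

- The two sides of Theorem 1 differ by a factor of up to $O(s\log^3d)$, so the joint dependence on $s$ and $\eta$ is not determined.
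- Algorithm 1 does not run in polynomial time.
- Theorem 2 uses pure privacy and a small fraction of dense points. It makes no claim about $(\epsilon,\delta)$-privacy, or about datasets in which every point is sparse.
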